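# The optimal cost of pattern formation in the singular Cucker–Smale model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time and energy needed to steer $n$ labelled Cucker–Smale agents with weight $r^{-\alpha}$, $\alpha\ge1$, from rest into a prescribed pattern, with an accuracy comparable to its spacing. The initial positions and the pattern lie in the unit cube of $\mathbb R^d$, $d\ge2$. The pattern is evenly distributed on a $k$-dimensional set, and the initial positions are no more concentrated. For all but a vanishing fraction of the labellings, and for every controller, the product of the duration $T$ and the energy per agent is at least of order $1$, $\log n$ or $n^{(\alpha-k-2)/k}$, according as $\alpha$ is below, equal to or above $k+2$. For $T\ge1$ and $\alpha\ne k+2$, an explicit collision-free maneuver attains this order for every labelling. For $T\ge1$, $k=d$ and $\alpha=d+2$, the optimal product for typical labellings has order $\log n+(T^{-d}\log^6n)^{1/(d+2)}$. The two-neighbour feedback of Choi, Kalise, Peszek and Peters can execute the maneuver, given a large gain and centrally planned time-dependent offsets.

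**Key words.** Multi-agent systems, singular alignment, formation control, control cost, mixing.

**AMS subject classifications.** 34H05, 93A16, 93B05

## 1. Introduction

Alignment models describe groups of animals or vehicles whose members adjust their velocities to those of their neighbours. In the model of Cucker and Smale [7], the strength of the adjustment is a function $\psi$ of the distance. Carrillo, Choi, Mucha and Peszek [3] proved that the choice $\psi(r)=r^{-\alpha}$ with $\alpha\ge1$ prevents collisions. This makes it attractive for formation control, where each agent must reach its own place in a given figure.

Choi, Kalise, Peszek and Peters [4] combined this weight with a feedback that ties each agent to two others. They obtained collision avoidance and, under further hypotheses that include the absence of collisions at infinite time, convergence to the pattern. They did not estimate the formation time, and they proposed time-dependent references and the mean-field level as directions for further study. Later work treats platoons on a line [5] and set-point stabilization of interacting particle systems [9]. To our knowledge, the dependence of the optimal formation cost on the number of agents has not been determined for the singular model.

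In this work we ask how far the formation result of [4] could be improved by any redesign of the controller. The force that prevents collisions also resists every relative motion of nearby agents. Suppose that the swarm and the pattern both fill a cube, that $\alpha>d$, and that each agent flies straight to its place in unit time. Averaged over labellings, the initial dissipation per agent then has order $n^{(\alpha-d)/d}$. One might therefore expect a bounded cost to require $\alpha<d$.

We show that the threshold is $d+2$, and more generally $k+2$ for a $k$-dimensional pattern. The setting, made precise in Section 2, is a swarm that starts from rest in a fixed cube of dimension $d\ge2$ and is no more concentrated than the pattern. Below the threshold, every labelling can be sorted in unit time with bounded energy per agent. At and above it, this is impossible for almost every labelling, whatever the controller. For patterns drawn along curves, such as the rings simulated in [4], the threshold is $\alpha=3$. We find the order of the optimal cost for all durations $T\ge1$ when $\alpha\ne k+2$ or $k=d$. For example, a typically labelled swarm filling a square, with $\alpha=4$, needs energy of order $(\log n)^{3/2}$ per agent to be sorted in unit time.

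The closest earlier results come from fluid mixing. For $\alpha=d+2s$ with $0<s<1$, the dissipation of a uniform cloud is a discrete squared $H^s$ seminorm of its velocity. Yao and Zlatoš [14] showed that incompressible flows with fewer than one derivative can mix and approximately unmix a scalar at a cost independent of the scale. With one derivative in $L^p$, $p>1$, Crippa and De Lellis [6] proved a logarithmic lower bound, and the relation of such bounds to entropy is studied in [2]. These results suggest the threshold, but they do not apply here. Our swarm is discrete, compressible and free to leave the cube, and each agent has its own destination. At the critical exponent we use an entropy inequality that needs no bound on the density during the motion.

Our construction also borrows several ideas. We factor permutations as in the switching networks of Beneš [1] and bring binary digits into position by cyclic shifts, as in Stone [12]. The shifts are baker's maps, a version of which was used for mixing in [8]. The realization of permutations of cubes by flows goes back to Shnirelman [11]; see also [10]. The use of a least-squares assignment to obtain collision-free straight paths is taken from [13].

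Section 2 defines the cost, and Section 3 collects elementary estimates. Section 4 proves the general lower bound, which Section 5 sharpens at the critical exponent. Section 6 contains the construction.

## 2. Problem description

Fix $d\ge2$, $\alpha\ge1$ and $K>0$. For a family $w=(w_1,\dots,w_n)$ of vectors we write $w_{ij}=w_i-w_j$, and we set $r_{ij}=|x_{ij}|$. We consider
$$
\dot x_i=v_i,\qquad \dot v_i=\frac Kn\sum_{j\ne i}\frac{v_j-v_i}{r_{ij}^{\alpha}}+u_i,\qquad x_i(0)=x_i^0,\quad v_i(0)=0. \tag{2.1}
$$
The controller of [4] is
$$
u_i=M\big(F(e_{i-1})-F(e_i)\big),\qquad e_i=x_i-x_{i+1}-z_i,\qquad F(e)=\frac{e}{(1+|e|^2)^\beta}, \tag{2.2}
$$
with $e_0=e_n=0$ and $M,\beta>0$. For a target pattern $p=(p_1,\dots,p_n)$, its offsets are $z_i=p_i-p_{i+1}$. Our lower bounds allow any integrable $u$, however it is generated.

Fix also $k\in(0,d]$ and $\Lambda\ge1$.

**Definition 2.1.** A configuration $p\in([0,1)^d)^n$ is *$k$-spread* if
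$$
\#\{j\ne i:\ |p_{ij}|\le r\}\le\Lambda nr^k\qquad\text{for all } i \text{ and all } r>0. \tag{2.3}
$$
It is *$k$-regular* if, in addition, for every $r\in(0,1]$ it is covered by at most $\Lambda r^{-k}$ sets of diameter at most $r$.

For suitable $\Lambda$ independent of $n$, a uniform grid is $d$-regular and equally spaced points on a circle are $1$-regular. A $d$-spread cloud is $k$-spread for every $k\le d$. All distances in a $k$-spread configuration are at least $(\Lambda n)^{-1/k}$.

**Definition 2.2.** A *maneuver of duration $T$ from $x^0$ to $p$* is a collision-free solution of (2.1) on $[0,T]$, with integrable $u$, such that for some $\xi\in\mathbb R^d$
$$
\max_i|x_i(T)-p_i-\xi|\le n^{-1/k}. \tag{2.4}
$$
Its *cost* is the energy per agent that the controller must have available,
$$
W=\max_{0\le t\le T}\frac1n\int_0^t\sum_i\langle u_i,v_i\rangle\,ds.
$$

This definition lets the controller recover energy by braking. The upper bound will hold for the larger quantity
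$$
W^+=\frac1n\int_0^T\Big|\sum_i\langle u_i,v_i\rangle\Big|\,dt,
$$
so the results do not depend on that convention. They are expressed through
$$
\rho_n=\begin{cases}1,&\alpha<k+2,\\ \log n,&\alpha=k+2,\\ n^{(\alpha-k-2)/k},&\alpha>k+2,\end{cases}
\qquad
\Theta(n,T)=\begin{cases}\rho_n,&\alpha\ne k+2,\\[1mm] \log n+\Big(\dfrac{\log^6n}{T^k}\Big)^{\frac1{k+2}},&\alpha=k+2.\end{cases}
$$

Throughout, $c$ and $C$ denote positive constants depending only on $d,k,\alpha,K,\Lambda$, and $n$ exceeds a constant depending on the same parameters. A dyadic number is one of the form $2^{-j}$ with $j\ge0$ an integer. Dyadic cubes are half-open.

## 3. Preliminaries: Energy balance and typical labellings

We introduce the kinetic energy and the dissipation per agent,
$$
E(v)=\frac1{2n}\sum_i|v_i|^2,\qquad D(x,v)=\frac K{2n^2}\sum_{i\ne j}\frac{|v_{ij}|^2}{|x_{ij}|^\alpha}.
$$

**Lemma 3.1.** *Every maneuver satisfies*
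$$
\max_{[0,T]}E\le W,\qquad \int_0^TD\,dt\le W\le W^+\le\int_0^T\big(|\dot E|+D\big)\,dt.
$$

*Proof.* Multiply the velocity equation by $v_i/n$, sum, and symmetrize in $i,j$. This gives $\frac1n\sum_i\langle u_i,v_i\rangle=\dot E+D$. The claims follow because $E$ vanishes at $t=0$ and $E,D\ge0$. ∎

**Lemma 3.2.** *Let $y\in([0,1]^d)^n$ satisfy (2.3) with $C$ in place of $\Lambda$. Then*
$$
\max_i\frac1n\sum_{j\ne i}|y_{ij}|^{-\gamma}\le C_\gamma\begin{cases}1,&\gamma<k,\\ \log n,&\gamma=k,\\ n^{(\gamma-k)/k},&\gamma>k.\end{cases}
$$

*Proof.* All distances lie between $cn^{-1/k}$ and $\sqrt d$. Grouping them by size bounds the left side by $C_\gamma\sum r^{k-\gamma}$, summed over dyadic $r\ge cn^{-1/k}$. ∎

A lower bound needs an assumption on the labelling, since $x^0=p$ costs nothing. Put $r_0=n^{-1/(3k)}$. We call $(x^0,p)$ *well mixed* if the following two conditions hold, with the constant $\Lambda_1$ supplied by the next lemma.

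- **(M1)** For every dyadic $r\ge r_0$ and all dyadic cubes $Q,Q'$ of side $r$, at most $\Lambda_1nr^{2k}$ indices satisfy $x_i^0\in Q$ and $p_i\in Q'$.
- **(M2)** At most $n$ ordered pairs $i\ne j$ satisfy both $|x^0_{ij}|\le r_0^2$ and $|p_{ij}|\le r_0^2$.

**Lemma 3.3.** *There is $\Lambda_1=\Lambda_1(d,k,\Lambda)$ with the following property. If $q,p$ are $k$-spread and $x_i^0=q_{\sigma(i)}$ for a uniformly random permutation $\sigma$, then $(x^0,p)$ is well mixed with probability at least $1-Cn^{-1/3}$.*

*Proof.* A cube of side $r\ge r_0$ contains at most $b=(1+\Lambda d^{k/2})nr^k$ points of either configuration. The probability that $\nu$ prescribed indices all have $x_i^0\in Q$ is at most $(b/n)^\nu$. Hence the count in (M1) reaches $\nu$ with probability at most
$$
\frac{b^\nu}{\nu!}\Big(\frac bn\Big)^\nu\le\Big(\frac{eb^2}{n\nu}\Big)^\nu.
$$
Take $\nu=\lceil2eb^2/n\rceil$, so that $n^{1/3}\le\nu\le\Lambda_1nr^{2k}$ for a suitable $\Lambda_1$. The probability is then at most $2^{-n^{1/3}}$, while the number of triples $(r,Q,Q')$ is polynomial in $n$.

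At most $\Lambda n^{4/3}$ ordered pairs have $0<|p_{ij}|\le r_0^2$. Each also has $|x^0_{ij}|\le r_0^2$ with probability at most $\Lambda n^{1/3}/(n-1)$. By Markov's inequality, (M2) fails with probability at most $2\Lambda^2n^{-1/3}$. ∎

## 4. Lower bound: Arbitrary controllers

The first lower bound measures the dissipation needed to bring future neighbours together.

**Theorem 4.1.** *Suppose that $x^0$ is $k$-spread, $p$ is $k$-regular and $(x^0,p)$ is well mixed. Then every maneuver from $x^0$ to $p$, of any duration $T>0$, satisfies*
$$
TW\ge c\rho_n.
$$

**Remark 4.2.** With the constant offsets $z_i=p_i-p_{i+1}$, the law (2.2) is $u=-\nabla V$, where
$$
V=\frac M2\sum_{i=1}^{n-1}\int_0^{|e_i|^2}(1+s)^{-\beta}\,ds\ge0.
$$
Thus $W\le V(x^0)/n\le2dM$. Under the hypotheses of the theorem, this controller cannot achieve (2.4) before time $c\rho_n/M$. The same holds for any nonnegative potential whose initial value is at most $CMn$, whatever its communication graph.

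**Remark 4.3.** If $|u_i|\le1$ for all $i$, then $\dot E\le\sqrt{2E}$. Hence $\sqrt{2E}\le t$ and $W\le T^2/2$, and the theorem gives $T\ge c\rho_n^{1/3}$.

*Proof of Theorem 4.1.* For dyadic $r\ge n^{-1/k}$, let $I_r$ be the set of ordered pairs with $|p_{ij}|\le r$ and $|x^0_{ij}|>4r$. By (2.4), such a pair has $r_{ij}(T)\le3r$, so its distance crosses the interval $(3r,4r)$. Since $|\dot r_{ij}|\le|v_{ij}|$, the Cauchy–Schwarz inequality gives
$$
\int_{\{t:\,3r<r_{ij}(t)<4r\}}\frac{|v_{ij}|^2}{r_{ij}^\alpha}\,dt\ge\frac{r^2}{(4r)^\alpha T}.
$$
For a fixed pair, these sets of times are disjoint for different dyadic $r$. Lemma 3.1 therefore yields
$$
TW\ge\frac c{n^2}\sum_r|I_r|\,r^{2-\alpha}. \tag{4.1}
$$
Partition the points of $p$ into at most $\Lambda r^{-k}$ classes of diameter at most $r$. By Cauchy–Schwarz, with the diagonal included,
$$
\#\{(i,j):\ |p_{ij}|\le r\}\ge n^2r^k/\Lambda. \tag{4.2}
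$$

⋄ *The case $\alpha\le k+2$.* Let $r\ge r_0$. A ball of radius $4r$ meets a bounded number of dyadic cubes of side $r$. By (M1), at most $Cn^2r^{2k}$ of the pairs in (4.2) have $|x^0_{ij}|\le4r$. Hence there is a dyadic constant $r_1$ such that $|I_r|\ge n^2r^k/(2\Lambda)$ for $r_0\le r\le r_1$. Then (4.1) gives
$$
TW\ge c\sum_{r_0\le r\le r_1}r^{k+2-\alpha}\ge c\rho_n.
$$

⋄ *The case $\alpha>k+2$.* Let $r$ be the least dyadic number with $r\ge(3\Lambda/n)^{1/k}$. For large $n$ we have $4r\le r_0^2$. There are at least $3n$ pairs in (4.2). Removing the diagonal and the pairs in (M2) leaves $|I_r|\ge n$. This single scale contributes at least $cn^{-1}r^{2-\alpha}\ge c\rho_n$ to (4.1). ∎

## 5. Critical singularity: An entropy estimate

In this section $k=d$ and $\alpha=d+2$. A second obstruction now appears. Initially, an agent's position determines the small cube in which it started, whereas at the end it says little about that cube. This loss of information takes place at about $\log n$ scales, and the dissipation controls all the corresponding rates simultaneously.

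Let $\kappa(y)=c_de^{-\sqrt{1+|y|^2}}$ have integral one, and put $\kappa_r(y)=r^{-d}\kappa(y/r)$. Note that $|\nabla\kappa_r|\le\kappa_r/r$. Given a maneuver, a nonempty set $S$ of indices and a dyadic $r$, define
$$
\omega_i(t,y)=\frac{\kappa_r(y-x_i(t))}{|S|},\qquad f_Q=\sum_{i\in S,\ x_i^0\in Q}\omega_i,\qquad f=\sum_Qf_Q.
$$
Here $Q$ ranges over the dyadic cubes of side $r$ that contain some $x_i^0$ with $i\in S$. The quantity
$$
H_r(t)=-\sum_Q\int_{\mathbb R^d}f_Q\log\frac{f_Q}f\,dy
$$
is the conditional entropy of the starting cube of a random agent in $S$, given its position blurred at scale $r$.

**Lemma 5.1.** *Suppose that $|S|\ge n/2$, $R\ge1$, and $|x_i(t)|\le R$ for all $i\in S$ and $t\in[0,T]$. Then*
$$
\sum_{r\ \mathrm{dyadic}}|\dot H_r(t)|^2\le CR^d\,D(x(t),v(t)).
$$

*Proof.* The ratios $\omega_i/\omega_j$ are bounded by $e^{2R/r}$, so $\log(f_Q/f)$ is bounded. The $\omega_i$ and their first derivatives decay exponentially in $y$. We may therefore differentiate under the integral and integrate by parts.

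Let $J_Q=\sum_{i\in S,\,x_i^0\in Q}\omega_iv_i$, so that $\partial_tf_Q=-\operatorname{div}J_Q$. Let $\bar v=f^{-1}\sum_{i\in S}\omega_iv_i$. Using first $\sum_Qf_Q=f$ and then $\sum_Qf_Q\nabla\log(f_Q/f)=0$, we find
$$
\dot H_r=-\sum_Q\int\partial_tf_Q\,\log\frac{f_Q}f\,dy=-\sum_Q\int\Big\langle J_Q-f_Q\bar v,\ \nabla\log\frac{f_Q}f\Big\rangle dy.
$$
We have $|\nabla\log(f_Q/f)|\le2/r$. With all indices in $S$, we also have
$$
\sum_Q|J_Q-f_Q\bar v|\le\sum_i\omega_i|v_i-\bar v|\le\Big(f\sum_i\omega_i|v_i-\bar v|^2\Big)^{1/2}=\Big(\frac12\sum_{i,j}\omega_i\omega_j|v_{ij}|^2\Big)^{1/2}.
$$
Set $\Omega(y)=(1+|y|/R)^{d+1}$, for which $\int\Omega^{-1}dy\le CR^d$. Cauchy–Schwarz in $y$ gives
$$
|\dot H_r|^2\le\frac{CR^d}{r^2}\sum_{i,j\in S}|v_{ij}|^2\int\Omega\,\omega_i\omega_j\,dy.
$$
Since $|x_i|\le R$ and $r\le1\le R$, we have $\Omega(y)\le(2+|y-x_i|/r)^{d+1}$. By the triangle inequality,
$$
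\omega_i\omega_j\le Cn^{-2}r^{-2d}\,e^{-r_{ij}/(2r)}\,e^{-|y-x_i|/(2r)}.
$$
Consequently
$$
|\dot H_r|^2\le\frac{CR^d}{n^2}\sum_{i\ne j}|v_{ij}|^2\,r^{-d-2}e^{-r_{ij}/(2r)}.
$$
The lemma follows from $\sum_rr^{-d-2}e^{-a/(2r)}\le Ca^{-d-2}$, where $a>0$ and the sum is over dyadic $r$. ∎

The factor $R^d$ reflects the possibility of expanding the swarm to lower its friction. Expansion costs kinetic energy, and balancing the two effects gives the following bound.

**Theorem 5.2.** *Under the hypotheses of Theorem 4.1, with $k=d$ and $\alpha=d+2$, every maneuver of duration $T\ge1$ satisfies*
$$
TW\ge c\,\Theta(n,T).
$$

*Proof.* **Choice of $S$.** Lemma 3.1 implies
$$
\frac1n\sum_i\Big(\int_0^T|v_i|\,dt\Big)^2\le2T^2W.
$$
Thus at least half of the agents travel a distance at most $2T\sqrt W$. Let $S$ be the set of these agents. Lemma 5.1 applies with $R=\sqrt d+2T\sqrt W$. By Theorem 4.1, $T^2W\ge1$ for large $n$, so $R\le CT\sqrt W$.

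**Initial entropy.** Let $c_Q$ be the center of $Q$. Put $w_Q(y)=c\,e^{-|y-c_Q|/r}$, with $c$ so small that $\sum_Qw_Q\le1$. Gibbs' inequality, applied at each $y$, gives
$$
H_r(0)\le-\sum_Q\int f_Q\log w_Q\,dy\le C+\sum_Q\int f_Q(0,y)\frac{|y-c_Q|}r\,dy\le C.
$$

**Final entropy.** Let $r\ge r_0$. If $p_i$ lies in the dyadic cube $Q'$ of side $r$, then (2.4) places $x_i(T)$ within $Cr$ of $\xi+c_{Q'}$. By (M1),
$$
f_Q(T,y)\le\frac Cn\sum_{Q'}nr^{2d}\,r^{-d}e^{-|y-\xi-c_{Q'}|/r}\le Cr^d.
$$
Moreover $\int f(T,y)|y-\xi|\,dy\le C$. Gibbs' inequality then gives, at time $T$,
$$
\int f\log f\,dy\ge\int f\log\kappa(y-\xi)\,dy\ge-C.
$$
Hence
$$
H_r(T)=-\sum_Q\int f_Q\log f_Q\,dy+\int f\log f\,dy\ge d\log(1/r)-C.
$$

**Conclusion.** There are at least $c\log n$ dyadic numbers in $[r_0,r_0^{1/2}]$. For each of them, $H_r(T)-H_r(0)\ge c\log n$. By Cauchy–Schwarz and Lemmas 5.1 and 3.1,
$$
c\log^3n\le T\int_0^T\sum_r|\dot H_r|^2dt\le CR^d\,TW\le CT^{d/2}(TW)^{(d+2)/2}.
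$$
This gives the second term of $\Theta$, and Theorem 4.1 gives the first. ∎

## 6. Pattern formation at the optimal cost

We return to general $k$ and $\alpha$. The plan is to move the swarm onto a grid, permute the grid, and move from the grid to the pattern. The permutation is carried out by motions of whole blocks, nearly all of which are small.

Choose $m$ with $n\le2^{md}<2^dn$ and set $h=2^{-m}$. We may assume $m\ge4$. Let $\Gamma$ be the set of centers of the dyadic cubes of side $h$ in $[0,1)^d$. A point of $\Gamma$ is specified by $m$ binary digits in each coordinate. The $d$ digits of weight $2^{-j}$ form its *level* $j$. We use two kinds of permutations of $\Gamma$, called *moves*.

- A *shuffle* of dyadic size $\ell\ge4h$ permutes by translations the $4^d$ subcubes of side $\ell/4$ within each dyadic cube of side $\ell$. The permutation may depend on the cube.
- A *baker move* of size $2^{-b}$, $b\le m-2$, acts on the last $m-b$ digits of two chosen coordinates by
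$$
(\zeta_{b+1},\dots,\zeta_m;\ \eta_{b+1},\dots,\eta_m)\mapsto(\zeta_{b+2},\dots,\zeta_m,\eta_m;\ \zeta_{b+1},\eta_{b+1},\dots,\eta_{m-1}), \tag{6.1}
$$
or by the inverse of this map.

**Lemma 6.1.** *Every permutation of $\Gamma$ is a product of at most $Cm$ moves whose sizes satisfy $\sum_\nu\ell_\nu^\gamma\le C_\gamma$ for every $\gamma>0$.*

*Proof.* **Factorization.** We recall the argument behind [1]. A permutation $\pi$ of a finite product $X\times Y$ is a product of three permutations, of which the outer two preserve the $X$-component and the middle one preserves the $Y$-component. Indeed, whenever $\pi(a,y)=(a',y')$, draw an edge from $a$ in one copy of $X$ to $a'$ in another. This bipartite multigraph is $|Y|$-regular, so by König's theorem it has a proper edge colouring by $Y$. If the edge has colour $y''$, use the route
$$
(a,y)\mapsto(a,y'')\mapsto(a',y'')\mapsto(a',y').
$$
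Now take $Y$ to be a single digit and iterate, separately for each value of the digits that are preserved. A permutation changing only $L$ listed digits becomes a product of $2L-1$ permutations changing one digit each, in the order $1,\dots,L,\dots,1$ of the list.

**Local permutations.** Put $b=\lfloor\sqrt m\rfloor$, and call a permutation *local* if it preserves levels $1,\dots,b$. We claim that it is a product of at most $Cm$ moves of size at most $2^{-b}$.

List the remaining digits coordinate by coordinate, in order of level, and apply the factorization. A permutation changing only a digit of level $m$ is a shuffle of size $4h\le2^{-b}$. If $B$ is the map (6.1), then $B^j$ carries the digit $\eta_{m-j}$ to level $m$, for $0\le j<m-b$. A permutation changing only $\eta_{m-j}$ therefore equals $B^{-j}\Sigma B^j$, with $\Sigma$ a shuffle of size $4h$.

Between consecutive factors in the same coordinate, the powers of $B$ cancel down to $B^{\pm1}$. At most $2m$ baker moves remain at each of the two ends and at each of the $2d-2$ changes of coordinate. This proves the claim.

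**General permutations.** Let $\tau$ be the involution exchanging level $i$ with level $b+i$, for $1\le i\le b$. Perform it by moving level $b+i$ to position $i$ through adjacent exchanges, successively for $i=1,\dots,b$. This takes $b^2\le m$ exchanges. The exchange of positions $j$ and $j+1$ occurs at most $j$ times, and it is a shuffle of size $2^{1-j}$.

Factor an arbitrary permutation as $\pi_3\pi_2\pi_1$, with $X$ consisting of levels $1,\dots,b$. Then $\pi_1$, $\pi_3$ and $\tau\pi_2\tau$ are local. We thus need three local permutations and two copies of $\tau$. The number of moves is at most $Cm$, and
$$
\sum_\nu\ell_\nu^\gamma\le Cm\,2^{-\gamma\lfloor\sqrt m\rfloor}+2\sum_{j\ge1}j\,2^{\gamma(1-j)}\le C_\gamma.\qquad∎
$$

We next turn moves into continuous motions. A *deformation of size $\ell\le1$* is a smooth path $y:[0,1]\to([0,1]^d)^n$ such that, for all parameter values, all $i$ and all $r>0$,
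$$
|y_i'|+|y_i''|\le C\ell,\qquad\#\{j\ne i:\ |y_{ij}|\le r\}\le Cnr^k, \tag{6.2}
$$
and
$$
|y_{ij}'|\le C|y_{ij}|\qquad\text{for all } i,j. \tag{6.3}
$$
The counting bound in (6.2) holds whenever all distances are at least $ch$, since the count is then at most $Cn\min(1,r^d)$.

We also need to separate adjacent blocks. Fix a small $\lambda=\lambda(d)\in(0,1/2]$, to be chosen below. For dyadic $\ell\ge4h$, divide the unit cube into a regular array of congruent boxes with side lengths in $\{\ell/4,\ell/2,\ell\}$. Let $g$ be a configuration in the cube with all distances at least $h/2$, and let $o_i$ be the center of the box containing $g_i$. A *cut of size $\ell$* is the path
$$
y_i(s)=g_i-(1-\lambda)s\,(g_i-o_i),\qquad0\le s\le1,
$$
which shrinks each box by the factor $\lambda$. Comparing coordinates shows that $\langle g_{ij},o_{ij}\rangle\ge0$. Therefore
$$
|y_{ij}(s)|\ge\lambda|g_{ij}|\ \text{ for all pairs},\qquad|y_{ij}(s)|\ge s\ell/8\ \text{ for pairs in different boxes}. \tag{6.4}
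$$
A cut satisfies (6.2), but it need not satisfy (6.3). A *stage* is a deformation, a cut, or a cut traversed backwards.

**Lemma 6.2.** *Any two $k$-spread configurations are joined by $J\le C\log n$ stages whose sizes satisfy $\sum_{\nu=1}^J\ell_\nu^\gamma\le C_\gamma$ for every $\gamma>0$.*

*Proof.* **Reaching the grid.** Let $x$ be $k$-spread. Choose $n$ distinct points of $\Gamma$ and label them so as to minimize $\sum_i|x_i-g_i|^2$. Comparison with a transposition gives $\langle x_{ij},g_{ij}\rangle\ge0$. The path $y=(1-s)x+sg$ therefore satisfies
$$
|y_{ij}|\ge\max\{(1-s)|x_{ij}|,\ s|g_{ij}|\},
$$
which implies the counting bound in (6.2).

Let $\delta$ be the largest dyadic number not exceeding $\min\{h,(\Lambda n)^{-1/k}\}$. Split $[0,1/2]$ at $\delta,2\delta,4\delta,\dots$. Rescaling a piece of length $\ell$ to $[0,1]$ gives $|y_i'|\le\sqrt d\,\ell$ and
$$
|y_{ij}'|\le\ell|x_{ij}|+\ell|g_{ij}|\le C|y_{ij}|.
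$$
Here we used $\delta|g_{ij}|\le\sqrt d\,|x_{ij}|$ on the first piece and $s\ge\ell$ on the others. The interval $[1/2,1]$ is treated symmetrically. We obtain at most $C\log n$ deformations, with each dyadic size occurring at most four times.

Apply this to both configurations. The two resulting grid configurations differ by a permutation of $\Gamma$. By Lemma 6.1, it remains to realize a move of size $\ell$ by at most four stages of that size.

**Moving boxes.** Rescale a dyadic cube of side $\ell$ to the unit cube. A shuffle translates its $4^d$ subcubes. For (6.1) we first use the map
$$
(\zeta,\eta)\mapsto\Big(2\zeta-\lfloor2\zeta\rfloor,\ \frac{\eta+\lfloor2\zeta\rfloor}2\Big)
$$
in the two chosen coordinates. In either case, the boxes of one array are mapped affinely onto those of another. The linear part $P$ is diagonal, with entries in $[1/2,2]$. There are only finitely many such models.

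Since $d\ge2$, in each model we can join the old box centers to the new ones by smooth paths $o_a(s)$ in the open cube that are distinct at every $s$. Let a point $g$ of box $a$ follow
$$
o_a(s)+\lambda\big((1-s)I+sP\big)(g-o_a(0)).
$$
Fix $\lambda$ so small that, in every model, the moving boxes stay at distance at least $c$ from one another and from the boundary.

Scale back and perform this motion in all cubes of side $\ell$ at once. Within a box, distances and relative speeds are respectively comparable to $|g_{ij}|$ and bounded by $C|g_{ij}|$. Points in different boxes stay at least $c\ell$ apart and have speed at most $C\ell$. The motion is thus a deformation of size $\ell$. Preceding it by a cut and following it by a reversed cut realizes the piecewise affine map. The reversed cut is legitimate because distances in the image of $\Gamma$ are at least $h/2$.

**Completing a baker move.** Let $\mathbf a,\mathbf b$ be the unit vectors of the two chosen coordinates. Divide the unit cube into boxes of side $2h$ along $\mathbf a$ and $h$ in the other directions. In a box with center $o$, the image of $\Gamma$ consists of the two points $o+(2\eta_m-1)\frac h4\mathbf b$. Moving them linearly to $o+(2\eta_m-1)\frac h2\mathbf a$ produces exactly (6.1). Speeds are at most $h$ and distances remain at least $h/4$, so this is a deformation of size $\ell$. Inverse moves are obtained by reversing the path. ∎

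To estimate the stages, put $\theta=0$ if $\alpha\ge k+2$. Otherwise choose $\theta\in(0,1/2]$ with $2\theta<k+2-\alpha$. If $\alpha<k+1$, require also $\theta<k+1-\alpha$.

**Lemma 6.3.** *A stage of size $\ell$ has a smooth reparametrization $\tilde y$ on $[0,1]$, with all derivatives vanishing at the endpoints, such that*
$$
|\tilde y_i'|+|\tilde y_i''|\le C\ell,\qquad D(\tilde y,\tilde y')\le C\ell^{2\theta}\rho_n.
$$
*If $\alpha<k+1$, then also $\frac1n\sum_{j\ne i}|\tilde y_{ij}|^{-\alpha}|\tilde y_{ij}'|\le C\ell^\theta$ for every $i$.*

*Proof.* ⋄ *Deformations.* By (6.2) and (6.3),
$$
|y_{ij}'|\le C\ell^\theta|y_{ij}|^{1-\theta}. \tag{6.5}
$$
The two sums are then bounded as claimed by Lemma 3.2, with $\gamma=\alpha-2+2\theta$ and $\gamma=\alpha-1+\theta$ respectively.

⋄ *Cuts.* Inequality (6.5) still holds for pairs in the same box and for pairs with $|g_{ij}|\ge\ell$. Consider the remaining pairs with $r\le|g_{ij}|<2r$, where $r$ is dyadic and $h/2\le r\le\ell$.

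The point $g_i$ lies within $2r$ of one of the at most $C/\ell$ hyperplanes bounding the boxes. By volume comparison, there are at most $Ch^{-d}r/\ell\le Cnr/\ell$ such points. Each has at most $Cnr^k$ partners. Since $\alpha\ge1$, (6.4) gives $|y_{ij}|^{-\alpha}\le Cr^{1-\alpha}(s\ell)^{-1}$. The contribution of these pairs to $D(y,y')$ is therefore at most
$$
C\sum_{h/2\le r\le\ell}\frac r\ell\,r^k\,\ell^2\,\frac{r^{1-\alpha}}{s\ell}=\frac Cs\sum_{h/2\le r\le\ell}r^{k+2-\alpha}\le\frac Cs\,\ell^{2\theta}\rho_n,
$$
where we used $h\ge\frac12n^{-1/k}$.

For pairs in different boxes, (6.4) also gives
$$
|y_{ij}'|\le C\ell\le Cs^{\theta-1}\ell^\theta|y_{ij}|^{1-\theta}.
$$
When $\alpha<k+1$, Lemma 3.2 thus bounds $\frac1n\sum_{j\ne i}|y_{ij}|^{-\alpha}|y_{ij}'|$ by $Cs^{\theta-1}\ell^\theta$.

⋄ *Reparametrization.* Let
$$
\chi(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}}.
$$
This function increases from $0$ to $1$, is flat at both ends, and satisfies $\chi'\le C_\gamma\chi^\gamma$ for every $\gamma<1$. Passing to $\tilde y=y\circ\chi$ multiplies the dissipation by $(\chi')^2$ and the force sum by $\chi'$. This absorbs the factors $s^{-1}$ and $s^{\theta-1}$. For a reversed cut, reverse $\tilde y$. ∎

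We can now state the upper bound. It needs no assumption on the labelling.

**Theorem 6.4.** *Let $x^0$ and $p$ be $k$-spread, and let $T\ge1$. There is a smooth maneuver of duration $T$ that keeps all distances at least $cn^{-1/k}$, ends at rest exactly on a translate of $p$, and satisfies*
$$
\sum_iu_i=0,\qquad TW^+\le C\,\Theta(n,T).
$$
*If $\alpha<k+1$, it also satisfies $\max_{i,t}|u_i(t)|\le C/T$.*

**Remark 6.5.** The law (2.2) can execute this maneuver for any $\beta>0$. The map $F$ is invertible near $0$, so for large $M$ we may evaluate along the planned path
$$
z_i(t)=x_i(t)-x_{i+1}(t)-F^{-1}\Big(-\frac1M\sum_{j\le i}u_j(t)\Big).
$$
With these offsets, (2.2) reproduces $u$ because $\sum_iu_i=0$. By uniqueness, the closed loop follows the planned path, and $z_i(T)=p_i-p_{i+1}$. The offsets are computed centrally from $x^0$ and $p$, and the gain depends on $n$.

*Proof of Theorem 6.4.* A smooth collision-free path starting at rest determines its control through (2.1), so it suffices to choose the path. Let $R=2^N$, with $N\ge0$ to be fixed. We dilate $x^0$ to $Rx^0$, follow the stages of Lemma 6.2 enlarged by the factor $R$, and contract $Rp$ to $p$. Each phase receives time $T/3$. If $R=1$, the swarm rests during the first and last phases.

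**The middle phase.** Run stage $\nu$, parametrized as in Lemma 6.3, in time $t_\nu$. Velocities are bounded by $CR\ell_\nu/t_\nu$ and accelerations by $CR\ell_\nu/t_\nu^2$. By Lemma 3.1, the stage contributes to $W^+$ at most
$$
C\Big(\frac{R^2\ell_\nu^2}{t_\nu^2}+\frac{R^{2-\alpha}\ell_\nu^{2\theta}\rho_n}{t_\nu}\Big). \tag{6.6}
$$

⋄ *The case $\alpha<k+2$.* Take $R=1$ and $t_\nu$ proportional to $\ell_\nu^\theta$. Since $\sum_\nu\ell_\nu^\theta\le C$, we have $t_\nu\ge cT\ell_\nu^\theta\ge cT\ell_\nu^{1/2}$. Summing (6.6) gives
$$
W^+\le\frac C{T^2}\sum_\nu\ell_\nu+\frac CT\sum_\nu\ell_\nu^\theta\le\frac CT.
$$
If $\alpha<k+1$, Lemma 6.3 also gives
$$
|u_i|\le C\Big(\frac{\ell_\nu}{t_\nu^2}+\frac{\ell_\nu^\theta}{t_\nu}\Big)\le\frac CT.
$$

⋄ *The case $\alpha\ge k+2$.* Take $t_\nu$ proportional to $\ell_\nu^{1/2}+1/J$. These weights have bounded sum, so (6.6) adds up to at most
$$
C\Big(\frac{R^2}{T^2}+\frac{R^{2-\alpha}J^2\rho_n}T\Big).
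$$
Divide the dilation into the doublings $2^j(1+\chi)x^0$, $0\le j<N$. By Lemma 3.2, the $j$-th doubling, run in time $s_j$, contributes at most
$$
C\Big(\frac{4^j}{s_j^2}+\frac{2^{j(2-\alpha)}\rho_n}{s_j}\Big).
$$
Choose $s_j$ proportional to $2^{(j-N)/2}+2^{j(2-\alpha)/2}$. These weights have bounded sum because $\alpha>2$. The dilation therefore costs at most $C(R^2/T^2+\rho_n/T)$, and so does the contraction. Altogether,
$$
TW^+\le C\Big(\rho_n+\frac{R^2}T+R^{2-\alpha}\rho_n\log^2n\Big).
$$
If $\alpha>k+2$, take $R$ comparable to $(\log n)^{2/(\alpha-2)}$. The right side is at most $C\rho_n$, since $\rho_n$ is a positive power of $n$. If $\alpha=k+2$, take $R$ comparable to $(T\log^3n)^{1/(k+2)}$, which gives $C\Theta(n,T)$.

**Remaining properties.** The pieces join smoothly because they are flat at their endpoints. The separation follows from (2.3), (6.2) and $R\ge1$. Finally, subtract the displacement of the center of mass from every position. Relative positions and velocities are unchanged, and the uniform bounds on velocities and accelerations at most double. All the estimates above therefore persist, and now $\sum_iu_i=0$. ∎

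Combining the lower and upper bounds determines the optimal cost.

**Corollary 6.6.** *Let $q$ be $k$-spread and $p$ be $k$-regular. For all but a fraction $Cn^{-1/3}$ of the labellings $x_i^0=q_{\sigma(i)}$, and for all $T\ge1$, the infimum $W_*(T)$ of the costs of maneuvers of duration $T$ satisfies*
$$
c\,\frac{\rho_n}T\le W_*(T)\le C\,\frac{\Theta(n,T)}T.
$$
*In particular, for these labellings $W_*(1)$ is bounded uniformly in $n$ if and only if $\alpha<k+2$. Moreover,*
$$
W_*(T)\ge c\,\frac{\Theta(n,T)}T
$$
*whenever $\alpha\ne k+2$, or $k=d$, or $T\ge(\log n)^{(4-k)/k}$.*

*Proof.* Apply Lemma 3.3 and Theorems 4.1, 5.2 and 6.4. When $\alpha=k+2$, the last condition on $T$ implies $\Theta(n,T)\le2\log n$. ∎

## Conclusions and future work

For typically labelled $k$-regular patterns in a fixed cube of dimension $d\ge2$, formation with time and energy per agent independent of $n$ is possible exactly when $\alpha<k+2$. Below this threshold the feedback of [4] achieves it, given planned offsets and a large gain. At and above it, no redesign of the controller can.

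Three questions remain open. For $k<d$ and $\alpha=k+2$, our bounds need not match when $T<(\log n)^{(4-k)/k}$. Under the constraint $|u_i|\le1$, the optimal time is bounded for $\alpha<k+1$ and unbounded for $\alpha\ge k+2$, and we do not know what happens in between. Finally, we do not know whether an autonomous decentralized feedback can attain the optimal cost without central planning.
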